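# Population size thresholds for Feynman–Kac particle models of deterministic hyperbolic dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic type particle models are applied to deterministic chaotic systems by adding a noise of tiny amplitude $\sigma$, which lets the copies of a particle separate. We study the number $N$ of particles that this procedure needs, for multinomial selection, bounded noise with a density, and Lipschitz potentials. For any Lipschitz map, selection raises the probability of a path event by at most a factor $eN$ per separation time. For mixing hyperbolic attractors and expanding maps, with a potential not cohomologous to a constant, a large enough power of $1/\sigma$ suffices to estimate the normalizing constants of the unperturbed system, up to horizons that are a small power of $1/\sigma$. Too small a power gives an exponential underestimate. When the positive Lyapunov exponents of the tilted Gibbs measure coincide, the critical power is the codimension of this measure along unstable manifolds. With a single unstable direction, we also obtain nonasymptotic $\mathbb L_q$-estimates and the critical power for every horizon $\sigma^{-b}$, $0<b<1$.

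*MSC:* Primary 65C35; 37D20; secondary 37D35; 60K35

*Keywords:* Interacting particle systems; Feynman–Kac semigroups; Cloning algorithms; Nonasymptotic estimates; Hyperbolic attractors; Rare events

## 1. Introduction

Feynman–Kac particle models are a standard tool for computing large deviation functions and rare event probabilities [8,9]. Some of their most visible applications concern systems with no randomness at all, such as Hamiltonian dynamics [19], the Lorenz 96 model [23] and climate models [17]. In this setting the method is called cloning. Two copies of a particle would follow the same orbit forever, so one adds a very small random perturbation and relies on chaos to amplify it.

The basic guarantee for such algorithms is the theorem of Cérou, Del Moral and Guyader [4]. Suppose that the mutation kernel and the potential satisfy $M^m(x,\cdot)\le\beta M^m(x',\cdot)$ and $G(x)\le\delta G(x')$. Then the particle normalizing constant at time $n$ has relative variance at most $4(n+1)\beta\delta^m/N$, once $N>(n+1)\beta\delta^m$. With a perturbation of amplitude $\sigma$, this mixing condition requires $m$ to be at least of order $\log(1/\sigma)$, if it holds at all. The bound therefore blows up in the very limit where the model approaches the system of interest.

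We show that this degeneracy is real, and we quantify it. Under uniform hyperbolicity the algorithm does compute the deterministic quantity, but its population must grow like a power of $1/\sigma$. This power is governed by the fractal geometry of the Gibbs measure that the algorithm is trying to sample.

Section 1.1 describes the model and states the results, and Section 1.2 relates them to earlier work. Sections 2 and 3 use no hyperbolicity. They contain a domination property of ancestral lines and a coalescent expansion for fractional moments. Section 4 compares the perturbed semigroup with the deterministic one. Section 5 proves the threshold theorem for general hyperbolic attractors. Sections 6 and 7 treat the case of one unstable direction.

Throughout, $\ell=\log(1/\sigma)$. The letters $c,C$ denote positive constants that may depend on the model and on fixed parameters, but not on $\sigma$, $n$ or $N$. We write $A\asymp B$ for $cB\le A\le CB$, and $\mu(\varphi)$ for the integral of $\varphi$ with respect to $\mu$. Along a path $(x_j)$ we set $S_k\varphi=\sum_{0\le j<k}\varphi(x_j)$.

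### 1.1. The perturbed particle model and statement of the results

Let $E$ be $\mathbb R^d$ or the torus $\mathbb T^d$. Given a map $T$, a real function $V$ and a probability density $f$ on $E$, we want to compute
$$Z_n=\int f(x)\exp\Big(\sum_{0\le p<n}V(T^px)\Big)\,dx .$$
The perturbed dynamics is the Markov chain
$$X_0\sim f,\qquad X_{p+1}=T(X_p)+\sigma\xi_{p+1}.$$
The $\xi_p$ are independent. Their common density is bounded, supported in the unit ball, and bounded away from zero on some ball. With $\mathbf X_n=(X_0,\dots,X_n)$, we set
$$Q\varphi(x)=e^{V(x)}\,\mathbb E\,\varphi(T(x)+\sigma\xi_1),\qquad \gamma_n(F)=\mathbb E\big[F(\mathbf X_n)e^{S_nV}\big],\qquad Z_n^\sigma=\gamma_n(1).$$
A path measure and its terminal marginal are denoted by the same symbol.

**Definition 1.1.** The particle model starts from $N$ independent points $X_0^i$ with density $f$. Given generation $p$, each particle of generation $p+1$ independently selects a parent $X_p^j$ with probability proportional to $e^{V(X_p^j)}$, and makes one step of the chain from it. We denote by $\mathbf X_n^i$ the ancestral line of $X_n^i$, and we set
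$$Z_n^N=\prod_{0\le p<n}\frac1N\sum_{i=1}^Ne^{V(X_p^i)},\qquad \gamma_n^N=\frac{Z_n^N}{N}\sum_{i=1}^N\delta_{\mathbf X_n^i}.$$

This is the simple genetic model of [4], and $\mathbb E\gamma_n^N=\gamma_n$ (see [8]). Our first result assumes no ergodicity.

**Theorem 1.2.** *Suppose that $T$ is $L$-Lipschitz with $L>1$ and that $V$ is Lipschitz. Let $m\ge1$ be an integer with $2\sigma\,\mathrm{Lip}(V)L^m\le(L-1)^2$. Then for all $n$, $N$ and every measurable set $A$ of paths,*
$$\mathbb P(\mathbf X_n^1\in A)\le(eN)^{\lceil n/m\rceil}\,\mathbb P(\mathbf X_n\in A).$$

One can take $m\sim\ell/\log L$. So if $n\gg\ell$, an event of probability $e^{-In}$ is reached with nonvanishing probability only if $N\ge\sigma^{-I/\log L+o(1)}$.

The other results need the following condition. They are understood to hold for all sufficiently small $\sigma$.

*Condition (H):*

- Either $\Lambda$ is a topologically mixing hyperbolic attractor of a $C^2$ diffeomorphism $T$, with unstable dimension $d_u\ge1$, or $\Lambda=E=\mathbb T^d$ and $T$ is a $C^2$ expanding map, in which case $d_u=d$.
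- The functions $V$ and $f$ are Lipschitz, and $f$ has compact support in a sufficiently small neighborhood of $\Lambda$.
- The function $V$ is not cohomologous to a constant on $\Lambda$.

For an invariant probability $\nu$ on $\Lambda$, let $\mathrm{Ent}(\nu)$ be its entropy and $\Sigma(\nu)$ the mean sum of its positive Lyapunov exponents. For a Hölder function $\varphi$, the pressure
$$P(\varphi)=\sup_\nu\{\nu(\varphi)+\mathrm{Ent}(\nu)-\Sigma(\nu)\}$$
is attained at a unique Gibbs measure $\mu_\varphi$. We put $\mu=\mu_V$, denote by $\chi_-\le\chi_+$ its smallest and largest positive exponents, and set
$$I=\Sigma(\mu)-\mathrm{Ent}(\mu).$$
The last part of (H) is equivalent to $I>0$.

**Theorem 1.3.** *Assume (H).*

*(i) If $a>I/\chi_-$, then for $N\ge\sigma^{-a}$ and $1\le n\le1/\sigma$,*
$$\mathbb E\,\big|Z_n^N/Z_n-1\big|\le Cn\sigma^c .$$

*(ii) If $0\le a<I/\chi_+$, then for $N\le\sigma^{-a}$ and all $n\ge C\ell$,*
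$$\mathbb P\big(Z_n^N\ge e^{-cn}Z_n\big)\le e^{-cn}.$$

In case (ii), even the growth rate $n^{-1}\log Z_n^N$ stays a fixed distance below the true one, however long the algorithm runs. When $\chi_-=\chi_+=\chi$, the two bounds meet at
$$\kappa=I/\chi=d_u-\mathrm{Ent}(\mu)/\chi .$$
This is the codimension of $\mu$ along unstable manifolds [14].

Now let $d_u=1$, and let $u$ be the logarithm of the unstable derivative. Define $\tau(q)$ by
$$P\big(q(V-P(V))-\tau(q)u\big)=0. \tag{1.1}$$
The function $\tau$ is analytic and convex, with $\tau(1)=0$ and $\tau'(1)=\kappa>0$. In terms of the Rényi dimensions $D_q$ of $\mu$ along unstable manifolds, $\tau(q)=(q-1)(1-D_q)$; see [16].

**Theorem 1.4.** *Assume (H) with $d_u=1$, and let $1\le n\le1/\sigma$. Then $|Z_n^\sigma/Z_n-1|\le Cn\sigma$, and for $1<q\le2$ and every $N\ge1$,*
$$\mathbb E\big[(Z_n^N/Z_n^\sigma)^q\big]\le\Big(1+\frac{C\sigma^{-\tau(q)}}{N^{q-1}}\Big)^n. \tag{1.2}$$
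*If moreover $n\ge C\ell$ and $N\ge n\sigma^{-\tau(2)}$, then*
$$\mathrm{Var}\big(Z_n^N/Z_n^\sigma\big)\asymp\frac nN\,\sigma^{-\tau(2)} . \tag{1.3}$$

**Theorem 1.5.** *Assume (H) with $d_u=1$. Let $\sigma\to0$ with $n=\lfloor\sigma^{-b}\rfloor$ and $N=\lfloor\sigma^{-a}\rfloor$, where $0<b<1$ and $a\ge0$. Set*
$$a_*(b)=\min_{1<q\le2}\frac{b+\tau(q)}{q-1}.$$
*Then $Z_n^N/Z_n$ converges in probability to $1$ if $a>a_*(b)$, and to $0$ if $a<a_*(b)$.*

### 1.2. Some consequences and related work

For the doubling map, or a hyperbolic automorphism of $\mathbb T^2$, copies separate after $m\approx\ell/\chi$ steps, and $\sigma^{-\kappa}\approx e^{Im}$. The critical population is thus the number of independent orbits needed to see the tilted behavior during one separation time.

For $d_u=1$, the estimate (1.3) identifies the sharp replacement for the constant $\beta\delta^m$ of [4]: it is $\sigma^{-(1-D_2)}$, where $D_2$ is the correlation dimension. With $\sigma=\varepsilon/n$ and $N=\lceil n\sigma^{-\tau(2)}\varepsilon^{-2}\rceil$, the deterministic constant $Z_n$ is estimated with relative $\mathbb L_2$-error $O(\varepsilon)$ at polynomial cost. The variance gives the right population exponent exactly when $b\ge\tau'(2)-\tau(2)$. For shorter horizons fewer particles suffice, and $a_*(b)\to\kappa$ as $b\to0$.

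The extensions of the theory in [2,22] concern a fixed stochastic model. The small noise analyses [5,15] concern events that are rare because the noise is small, whereas ours exist without noise. Practitioners know that copies need time to separate [11,23], but we are not aware of an earlier theorem identifying the resulting cost.

Several of our tools have precedents. A threshold given by an entropy is the phenomenon found by Chatterjee and Diaconis [6] for importance sampling. Lemma 3.1 combines the coalescent expansion of [4] with the subadditivity argument used for branching martingales [13]. Lemma 3.2 is a variant of a bound of Golowich et al. [12]. Lemma 4.2 uses least squares shadowing [21]. Section 7 uses the conditional particle system of [1], and the link between overlap and martingale decay known for directed polymers [7].

The results have limits. When $\chi_-<\chi_+$, we do not locate the threshold inside $[I/\chi_+,I/\chi_-]$, an interval that always contains the unstable codimension of $\mu$ by [14]. Only Theorem 1.2 applies beyond uniform hyperbolicity. Selection rules that look ahead along the orbit for a separation time are not covered.

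## 2. A domination property of ancestral lines

In this section $T$ and $V$ are continuous, and $R_j(x)$ is the set of points that the chain can reach from $x$ in $j$ steps.

**Definition 2.1.** A *separation time* is a measurable function $m$, with positive integer values, such that
$$\sum_{0\le j<m(x)}\operatorname{osc}\big(V,R_j(x)\big)\le1\qquad\text{for all }x.$$
Along a path we define renewal times by $t_0=0$ and $t_{i+1}=t_i+m(x_{t_i})$, and we set $J_n=\#\{i\ge0:t_i<n\}$.

**Proposition 2.2.** *For every separation time and every path functional $F\ge0$,*
$$\mathbb E\,F(\mathbf X_n^1)\le\mathbb E\big[F(\mathbf X_n)(eN)^{J_n(\mathbf X_n)}\big].$$

We first deduce Theorem 1.2.

**Proof of Theorem 1.2.** The diameter of $R_j(x)$ is at most $2\sigma L^j/(L-1)$. The constant $m$ is therefore a separation time, and $J_n=\lceil n/m\rceil$. $\square$

**Proof of Proposition 2.2.** Divide generation $p$ into families. Two particles belong to the same family when their lines have the same last renewal time $t_i\le p$ and the same ancestor at that time. If this ancestor was at $x$, the family lies in $R_{p-t_i}(x)$. Let $o_p$ be the oscillation of $V$ on that set. The children of a family form one family of generation $p+1$, unless $p+1$ is their renewal time, in which case they split into singletons.

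Put $F_p=\mathbb E[F(eN)^{J_n}\mid\mathbf X_p]$, viewed as a function of a path up to time $p$. Define the path weight
$$w_p=\exp\Big(-\sum_{j<p}o_j\Big)\,N^{-\#\{i\ge1:\ t_i\le p\}}.$$
Both $w_p$ and $w_{p+1}$ are determined by the family at time $p$. Let $A_p$ be the sum, over the nonempty families of generation $p$, of the family average of $w_pF_p$.

Condition on the past and on the labels of the children of a given family. These children are then independent and identically distributed. Each selects a given member of the family with probability at most $e^{o_p}$ times the uniform one. So if there are any children, their expected average of $F_{p+1}$ is at most $e^{o_p}$ times the parents' average of $F_p$. Splitting into singletons replaces an average by a sum, which costs a factor at most $N$. The weight absorbs both factors, and hence
$$\mathbb EA_n\le\mathbb EA_0=N\,\mathbb E\big[F(eN)^{J_n}\big].$$

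At time $n$ we have $\sum_{j<n}o_j\le J_n$. A family has either undergone $J_n$ splittings and is a singleton, or has undergone $J_n-1$ splittings and has at most $N$ members. Therefore $A_n\ge\sum_iF(\mathbf X_n^i)$, and we conclude by exchangeability. $\square$

## 3. Coalescent expansions for fractional moments

Let $\mathcal F_p$ be generated by the system and its genealogy up to time $p$. Given $\mathcal F_{p-1}$, the number $Z_p^N$ is known, and the particles of generation $p$ are independent with a common law $\Phi_p$ such that $Z_p^N\Phi_p=\gamma_{p-1}^NQ$. For $p=0$ this law is $\gamma_0$. The same holds on path space.

Fix $1<q\le2$ and define the positive operators
$$K_k\varphi=(Q^k1)^{q-1}\,Q^k\varphi .$$

**Lemma 3.1.** *We have*
$$\mathbb E\big[(Z_n^N)^q\big]\le(Z_n^\sigma)^q+\sum_{s=1}^n\ \sum_{0\le i_1<\dots<i_s<n}\frac{(Z_{i_1}^\sigma)^{q-1}}{N^{s(q-1)}}\ \gamma_{i_1}K_{i_2-i_1}\cdots K_{n-i_s}(1).$$

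**Proof.** Let $\eta$ be the empirical measure of $N$ independent points with law $\Phi$, and let $g,h\ge0$. Single out the point at which $h$ is evaluated. The subadditivity of $y\mapsto y^{q-1}$, followed by Jensen's inequality for the other points, gives
$$\mathbb E\big[\eta(g)^{q-1}\eta(h)\big]\le\Phi(g)^{q-1}\Phi(h)+N^{1-q}\,\Phi(g^{q-1}h).$$
When $g=1$ the last term can be dropped.

For $\varphi\ge0$, set $\Gamma_p(\varphi)=\mathbb E[(Z_p^N)^{q-1}\gamma_p^N(\varphi)]$. Apply the inequality conditionally on $\mathcal F_{r-1}$, with $g=Q^{p-r}1$ and $h=Q^{p-r}\varphi$, successively for $r=p,p-1,\dots,0$. This yields
$$\Gamma_p\le(Z_p^\sigma)^{q-1}\gamma_p+N^{1-q}\sum_{0\le r<p}\Gamma_rK_{p-r}.$$
The lemma follows by iterating this bound, starting from $\Gamma_n(1)$. $\square$

For $q=2$, formula (3.4) of [4] writes the second moment exactly, as a sum of nonnegative terms indexed by sets of coalescence times. Keeping those with at most one coalescence gives
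$$\mathbb E\big[(Z_n^N)^2\big]\ge\Big(1-\frac1N\Big)^{n+1}(Z_n^\sigma)^2+\frac1N\Big(1-\frac1N\Big)^n\sum_{i=0}^nZ_i^\sigma\,\gamma_i\big((Q^{n-i}1)^2\big). \tag{3.1}$$

We also need an $\mathbb L_1$-bound that allows atypical paths to be discarded.

**Lemma 3.2.** *Let $\mathcal G$ be a set of paths. Suppose that the functions $h_p=\mathbb E[1_{\mathcal G}\,e^{S_nV-S_pV}\mid\mathbf X_p]$, $0\le p\le n$, are bounded by $B$. Then*
$$\mathbb E|Z_n^N-Z_n^\sigma|\le2\gamma_n(\mathcal G^c)+\sum_{p=0}^n\big(BZ_p^\sigma Z_n^\sigma/N\big)^{1/2}.$$

**Proof.** By unbiasedness, $\mathcal G^c$ contributes at most $2\gamma_n(\mathcal G^c)$. The martingale $\gamma_p^N(h_p)$ has mean $\gamma_n(\mathcal G)$ and ends at $\gamma_n^N(\mathcal G)$. By two applications of the Cauchy–Schwarz inequality, its $p$th increment has $\mathbb L_1$-norm at most
$$N^{-1/2}\,\mathbb E\big[Z_p^N\Phi_p(h_p^2)^{1/2}\big]\le N^{-1/2}\big(Z_p^\sigma\,\gamma_p(h_p^2)\big)^{1/2}.$$
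Finally, $\gamma_p(h_p^2)\le B\gamma_p(h_p)\le BZ_n^\sigma$. $\square$

## 4. Regularity properties of the perturbed semigroups

From now on (H) is in force. Subtracting a constant from $V$ changes neither the particles nor the ratios under study. We may therefore assume that
$$P(V)=0,\qquad\text{so that}\qquad I=\mu(V).$$

We work in a small trapping neighborhood of $\Lambda$. For a sequence $v=(v_j)$ with $|v_j|\le\sigma$, we put $T_v^k=(T+v_k)\circ\dots\circ(T+v_1)$. The orbits of these maps are called pseudo-orbits. In an integral over initial points, the sums $S_k$ are taken along the $T_v$-orbit. All bounds are uniform in $v$.

We recall three classical facts; see [3,18,20]. A translation affects neither derivatives nor curvatures, so the usual proofs of (F1) and (F3) apply to $T_v$.

**(F1)** There are stable and unstable cone fields which are invariant, with uniform contraction and expansion, along pseudo-orbits. We call *leaf* a piece of the image, under some $T_v^j$, of a flat $d_u$-dimensional disc tangent to the unstable cones. Leaves have uniformly bounded curvature. We measure distances on them in an adapted metric, so that each step expands them. A leaf is *standard* if it is an intrinsic ball whose radius lies between two small fixed constants. On the preimage under $T_v^k$ of a standard leaf, the leaf Jacobian of $T_v^k$ varies by a bounded factor, and so does $e^{S_k\varphi}$ for Hölder $\varphi$. We refer to this as bounded distortion.

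**(F2)** The pressure is analytic along finite-dimensional spaces of Hölder functions, and its derivative at $\varphi$ is $\mu_\varphi$. Split $[0,k)$ into at most three intervals, and let $\varphi_j$ be a fixed Hölder function on each of them. Then for every standard leaf $W$,
$$\int_W\exp\Big(\sum_{j<k}\varphi_j(T^jx)\Big)dx\asymp\exp\Big(\sum_{j<k}P(\varphi_j)\Big). \tag{4.1}$$
Indeed, stable holonomy and the volume lemma make the integral comparable to a sum over the words of a Markov partition, to which the Ruelle–Perron–Frobenius theorem applies.

**(F3)** If $d_u=1$, then $u$, computed in the adapted metric, extends to a positive Hölder function near $\Lambda$. Along orbits, and along pseudo-orbits of length $O(\ell)$, the norm of the $j$-step derivative and its expansion of any vector in the unstable cone are both $\asymp e^{S_ju}$.

Our first lemma controls the time that copies take to separate.

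**Lemma 4.1.** *Let $g$ be a positive Hölder function such that $\|DT^j\|\le Ce^{S_jg}$ along orbits. Let $a_j$ be the sum $S_jg$ along the orbit of $x$. Every pseudo-orbit starting within $O(\sigma)$ of $x$ satisfies*
$$|x_j-T^jx|\le C\sigma e^{a_j}\qquad\text{as long as }a_j\le\ell+O(1).$$

**Proof.** Let $d_j=|x_j-T^jx|$ and $d_{-1}=0$. Taylor's formula and variation of constants give
$$e^{-a_j}d_j\le C\sum_{i\le j}e^{-a_i}(\sigma+d_{i-1}^2).$$
The increments of $(a_i)$ lie between two positive constants. Thus, if $d_i\le B\sigma e^{a_i}$ for $i<j$, the right side is at most $C_1\sigma(1+B^2\sigma e^{a_j})$. With $B=2C_1$, the induction closes as long as $B^2\sigma e^{a_j}\le1$. Only a bounded number of steps then remain. $\square$

The next lemma removes the noise by a change of variables.

**Lemma 4.2.** *Let $W$ be a standard leaf, let $k\ge1$, and fix $v$. There is a $C^1$ diffeomorphism $\theta$ between two subsets of $W$, each containing all points at distance at least $C\sigma$ from $\partial W$, such that*
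$$\max_{0\le j\le k}|T_v^j(\theta x)-T^jx|\le C\sigma,\qquad|\log\operatorname{Jac}\theta|\le Ck\sigma .$$

**Proof.** Parametrize $W$ as a graph $x_0=w(t)$ with bounded $C^2$ norm. For $\mathbf x=(t,x_1,\dots,x_k)$, define the residual $\Psi(\mathbf x)=(x_j-Tx_{j-1})_{1\le j\le k}$, and put $A=D\Psi(\mathbf x)$.

Along a pseudo-orbit, push the tangent space of $W$ forward, and pull a subspace of the stable cone back from time $k$. This gives an invariant hyperbolic splitting with uniform constants. Write $D_{i,j}$ for the derivative from time $i$ to time $j$. The equation $Ay=r$ is solved by
$$y_j=\sum_{1\le i\le j}D_{i,j}\,r_i^s-\sum_{j<i\le k}D_{j,i}^{-1}\,r_i^u ,$$
where $y_0$ is tangent to $W$. So $A$ has a right inverse whose Euclidean norm is bounded uniformly in $k$, and $c\le AA^{\top}\le C$.

The matrix $AA^{\top}$ is block tridiagonal. In the series $(AA^{\top})^{-1}=C^{-1}\sum_i(\mathrm{Id}-AA^{\top}/C)^i$, the $i$th term has bandwidth $i$ and exponentially small norm. As in [10], it follows that $(AA^{\top})^{-1}$ is also bounded for the supremum norm.

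Consider the $C^1$ vector field
$$G=A^{\top}z,\qquad z=(AA^{\top})^{-1}v .$$
We have $AG=v$ and $\|z\|_\infty+\|G\|_\infty\le C\sigma$. Let $A'$ be the derivative of $A$ in a direction $y$. Then
$$DG\,y=A'^{\top}z-A^{\top}(AA^{\top})^{-1}\big(A'G+AA'^{\top}z\big).$$
Block row $j$ of $A'$ has a single nonzero block, in column $j-1$, and its size is $O(|y_{j-1}|)$. Hence $\|DG\,y\|_2\le C\sigma\|y\|_2$, and $|\operatorname{div}G|\le Ck\sigma$.

The time one flow of $G$ adds $v$ to the residual and moves each coordinate by at most $C\sigma$. By Liouville's formula its Jacobian is $e^{O(k\sigma)}$. The change of coordinates $\mathbf x\mapsto(t,\Psi(\mathbf x))$ has unit Jacobian, and in these coordinates the flow reads $(t,r)\mapsto(\theta_r(t),r+v)$. We take $\theta=\theta_0$. The forward and backward flows exist as long as $t$ does not reach the boundary, which gives the claim on the domain and range. $\square$

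**Corollary 4.3.** *In (a) and (c), the functions are assumed Lipschitz, or merely Hölder if $k=O(\ell)$.*

*(a) The estimate (4.1) holds for $T_v$, up to a further factor $e^{O(k\sigma)}$.*

*(b) For all $n$ we have $Z_n\asymp1$ and $Z_n^\sigma\le Ce^{Cn\sigma}$. For $1\le n\le1/\sigma$ we have $Z_n^\sigma\asymp1$ and $Z_n^\sigma/Z_n=1+O(n\sigma)$.*

*(c) Let $P(\varphi)=0$ and $\varepsilon>0$. If $i+j\le k$ and $j\le k'$, then*
$$\int_We^{S_k\varphi}\,1\big\{|S_{i+j}g-S_ig-j\mu_\varphi(g)|>\varepsilon k'\big\}\le Ce^{-ck'+Ck\sigma}.$$
*The same bound holds for the integral against $f(x)dx$.*

**Proof.** For (a), change variables by $\theta$. Use a slightly extended leaf for the upper bound and a smaller concentric leaf for the lower bound.

For (b), use a partition of unity to write $f(x)dx$ as a mixture of densities $f_W$ on flat standard leaves, uniformly Lipschitz and vanishing near the boundary. Since $f$ is also bounded below on some ball, the orders of magnitude follow from (4.1) and (a). Moreover, $f_W\circ\theta=f_W+O(\sigma)$. Lemma 4.2 thus gives $Z_n^\sigma=e^{O(n\sigma)}(Z_n+O(\sigma))$.

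For (c), choose $t>0$ so small that $P(\varphi\pm tg)\le\pm t\mu_\varphi(g)+t\varepsilon/2$. Then apply the exponential Markov inequality and (a). $\square$

## 5. Thresholds for hyperbolic attractors

Fix a small $\varepsilon>0$. There are Lipschitz functions $g_-$ and $g_+>0$ with
$$\mu(g_-)\ge\chi_--\varepsilon,\qquad\mu(g_+)\le\chi_++\varepsilon,$$
such that $\|DT^j\|\le Ce^{S_jg_+}$ along orbits, and $DT_v^j$ expands vectors of the unstable cone by at least $ce^{S_jg_-}$.

To construct them, take a large integer $k$ and let $g_+=k^{-1}\log\|DT^k\|$. Let $g_-$ be a Lipschitz function slightly below $k^{-1}$ times the logarithm of the least expansion of $DT^k$ on the cone. The bounds on the means follow from the subadditive ergodic theorem. The bounds on the derivatives follow by cutting time into blocks of length $k$ and averaging over the $k$ possible offsets. The margin in $g_-$ absorbs the perturbation when $\sigma$ is small.

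**Proof of Theorem 1.3(i).** Let $m=\lceil\ell/(\chi_--2\varepsilon)\rceil$. Let $\mathcal G$ be the set of paths with the following two properties:

- the sum of $g_-$ over each time interval of length $m$ is at least $\ell$;
- the sum of $V$ over each time interval of length at most $m$ is at most $(I+\varepsilon)m$.

Corollary 4.3(c) gives $\gamma_n(\mathcal G^c)\le Cnme^{-cm}$. We claim that the functions $h_p$ of Lemma 3.2 are bounded by $B=Ce^{(I+\varepsilon)m}$.

This is clear if $k:=n-p-1<m$, so suppose that $k\ge m$. Given $\mathbf X_p$, the point $X_{p+1}$ has density at most $C\sigma^{-d}$ on a ball of radius $\sigma$. Slice this ball by parallel flat leaves $\Delta$ of radius $\sigma$, and fix the later noise $v$. Let $\Delta_0$ be the set of points of $\Delta$ at which $S_mg_-\ge\ell$ and $S_mV\le(I+\varepsilon)m$. By Fubini's theorem, it suffices to prove that
$$\int_{\Delta_0}e^{S_kV-S_mV}\le C\sigma^{d_u}. \tag{5.1}$$

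Let $\Delta'$ be the flat disc concentric with $\Delta$, of radius $C_1\sigma$, and let $y\in\Delta_0$. Consider a curve of bounded length in $T_v^m\Delta'$ that starts from $T_v^my$. By bounded distortion, $S_mg_-\ge\ell-C$ on its preimage, which therefore has length $O(\sigma)$. For $C_1$ large, $T_v^m\Delta'$ thus contains an intrinsic ball of fixed radius around each point of $T_v^m\Delta_0$.

Using a maximal separated set, cover $T_v^m\Delta_0$ by standard leaves $W_i\subset T_v^m\Delta'$ with bounded overlap. By bounded distortion and Corollary 4.3(a), the integral of $e^{S_kV-S_mV}$ over the preimage of $W_i$ is at most $C$ times the volume of that preimage. These volumes sum to at most $C\operatorname{vol}(\Delta')$, which proves (5.1).

Since $a>I/\chi_-$, we have $B/N\le\sigma^c$ for small $\varepsilon$. Lemma 3.2 and Corollary 4.3(b) complete the proof. $\square$

**Proof of Theorem 1.3(ii).** Let $m(x)$ be the first $j$ at which $S_jg_+\ge\ell-C_1$ along the orbit of $x$. By Lemma 4.1,
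$$\sum_{j<m(x)}\operatorname{diam}R_j(x)\le Ce^{-C_1}.$$
For $C_1$ large, $m$ is therefore a separation time. Moreover, along any pseudo-orbit, the sum of $g_+$ between two renewals is at least $\ell-C_1-1$. Hence
$$J_n\le1+\frac{S_ng_+}{\ell-C_1-1}.$$

Let $A=\{S_nV\ge n(I-\varepsilon),\ S_ng_+\le n(\chi_++2\varepsilon)\}$. Markov's inequality gives $\mathbb P(\mathbf X_n\in A)\le e^{-n(I-\varepsilon)}Z_n^\sigma$. By Proposition 2.2, the probability that some ancestral line belongs to $A$ is at most
$$C\exp\Big(2a\ell+n(\chi_++2\varepsilon)\frac{a\ell+1}{\ell-C_1-1}-n(I-\varepsilon)+Cn\sigma\Big).$$
Since $a\chi_+<I$, this is at most $e^{-cn}$ when $\varepsilon$ is small and $n\ge C\ell$.

If no line belongs to $A$, then $Z_n^N=\gamma_n^N(A^c)$. By Corollary 4.3(c), the variable $\gamma_n^N(A^c)$ has mean at most $Ce^{-cn}$. Markov's inequality and $Z_n\asymp1$ give the result. $\square$

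## 6. Nonasymptotic $\mathbb L_q$-estimates

In the rest of the article $d_u=1$, so that leaves are curves. Along a pseudo-orbit, set
$$m=\min\{j:S_ju\ge\ell\},\qquad H_k=\exp(S_{k\wedge m}V).$$
We always have $m\le\bar m:=\lceil\ell/\min u\rceil$, and we write $H=H_{\bar m}$.

Consider two pseudo-orbits that start within $O(\sigma)$ of each other. By Lemma 4.1 and (F3), their values of $m$ differ by $O(1)$, and so do their sums $S_{k\wedge m}\varphi$ for Hölder $\varphi$. Up to bounded factors, $H_k$ is therefore a function $H_k(x)$ of the starting point. Shifting a path by one step changes $S_mV$ by $O(1)$, so $H(x')\asymp H(x)$ for $x'\in R_1(x)$.

We call *standard measure* a mixture of arc length measures on standard leaves.

**Lemma 6.1.** *Let $k\le1/\sigma$ and $1<q\le2$.*

*(a) We have $Q^k1\asymp H_k$.*

*(b) For every standard leaf $W$, $\int_WH_k^q\le C\sigma^{-\tau(q)}$. The two sides are comparable if $k\ge\bar m$.*

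*(c) The measure $\gamma_k$ lies between two standard measures of mass $\asymp1$. If $k\ge\bar m$, so does $Q^k(x,\cdot)/H(x)$, uniformly in $x$.*

*(d) If $\nu$ is a standard measure, then $\nu K_k$ is bounded by a standard measure of mass $C\sigma^{-\tau(q)}\nu(1)$.*

**Proof.** Let $\Delta$ be an arc of length $\asymp\sigma$ in a leaf, and let $m$ be computed at one of its points. By (F3), $T_v^m\Delta$ has length $\asymp1$. Bounded distortion and Corollary 4.3(a) give
$$\int_\Delta e^{S_k\varphi}\asymp\sigma\exp(S_{k\wedge m}\varphi). \tag{6.1}$$
This holds for $\varphi=V$. If $k\le\bar m$, it holds for every Hölder $\varphi$ with $P(\varphi)=0$.

One step of the chain from $x$ has a law lying between two mixtures, each of mass $\asymp1$, of uniform laws on flat arcs of length $\asymp\sigma$ near $Tx$. So (a) follows from (6.1).

For (b) we may assume $k\le\bar m$. Take $\varphi=qV-\tau(q)u$, which has zero pressure by (1.1). Cut $W$ into arcs of length $\asymp\sigma$ and sum (6.1). This gives
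$$1\asymp\int_We^{S_k\varphi}\asymp\int_WH_k^q\exp\big(-\tau(q)S_{k\wedge m}u\big).$$
Here $\tau(q)\ge0$ and $S_{k\wedge m}u\le\ell+O(1)$, with equality up to $O(1)$ when $k=\bar m$. This proves (b).

For (c), decompose $f(x)dx$, or the first step from $x$, into flat leaves as before. Fix the noise and cut the image of each leaf at time $k$ into standard leaves. On each piece, the transported weighted density varies by a bounded factor. The total masses are given by Corollary 4.3(a) and (6.1).

For (d), cut in the same way. On the preimage of a piece, the sums $S_ju$ and $S_jV$ with $j\le k$ vary by $O(1)$. Hence the extra weight $(Q^k1)^{q-1}\asymp H_k^{q-1}$ varies by a bounded factor. The total mass is $\nu((Q^k1)^q)$, which is bounded by (a) and (b). $\square$

**Proof of Theorem 1.4.** The bound on the bias is Corollary 4.3(b). By Lemma 6.1(c) and (d), each term with $s\ge1$ coalescence times in Lemma 3.1 is at most
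$$(Z_n^\sigma)^q\big(C\sigma^{-\tau(q)}N^{1-q}\big)^s.$$
There are $\binom ns$ such terms, and (1.2) follows. The case $q=2$ gives the upper bound in (1.3).

For the lower bound, take $n\ge2\bar m$. Lemma 6.1(a)–(c) gives $\gamma_i((Q^{n-i}1)^2)\ge c\sigma^{-\tau(2)}$ for $i\le n-\bar m$. Since $N\ge n\ge2$, we have $(1-1/N)^n\ge1/4$, and (3.1) yields
$$\mathrm{Var}(Z_n^N/Z_n^\sigma)\ge\frac{cn\sigma^{-\tau(2)}-(n+1)}{N}.$$
As $\tau(2)>0$, the last term in the numerator is negligible. $\square$

## 7. Polynomial time horizons

This section is devoted to Theorem 1.5. If $a>a_*(b)$, then $n\sigma^{-\tau(q)}N^{1-q}\to0$ for some $q\in(1,2]$. By (1.2), the $q$th moment of $Z_n^N/Z_n^\sigma$ tends to $1$. This variable has mean $1$, so it tends to $1$ in probability by strict convexity. Also $Z_n^\sigma/Z_n\to1$, because $b<1$.

If $a<\kappa$, Theorem 1.3(ii) applies. It remains to treat $\kappa\le a<a_*(b)$.

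Let $q$ maximize $(q-1)a-\tau(q)$ on $[1,2]$, and let $\beta$ be the maximum. Then $\beta<b$ by the definition of $a_*(b)$. Also $\beta<a$, because $\tau\ge0$ on $[1,2]$ and $\tau(2)>0$. Put $\alpha=\tau'(q)\ge\kappa$. Either $\alpha=a$, or $q=2$ and $\alpha<a$. In both cases
$$\beta=\big[(q-1)\alpha-\tau(q)\big]+(a-\alpha). \tag{7.1}$$

Set $h_r=Q^{n-r}1$. The martingale $M_r=\gamma_r^N(h_r)$ ends at $Z_n^N$. We show that its square root contracts on each block of $2\bar m$ steps, whatever the configuration at the start of the block.

**Proposition 7.1.** *Let $\beta'>\beta$. For small $\sigma$, and all $t\ge0$ such that $p:=t+2\bar m\le n-\bar m$,*
$$\mathbb E\big[(M_p/M_t)^{1/2}\mid\mathcal F_t\big]\le1-\sigma^{\beta'}.$$

**End of the proof of Theorem 1.5.** Take $\beta<\beta'<b$. Iterating the proposition gives
$$\mathbb E\big[(Z_n^N/Z_n^\sigma)^{1/2}\big]\le(1-\sigma^{\beta'})^{\lfloor(n-\bar m)/(2\bar m)\rfloor}\longrightarrow0.\qquad\square$$

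**Proof of Proposition 7.1.** We condition on $\mathcal F_t$ throughout. Put $s=t+\bar m$ and
$$w_r=\frac{Z_r^N}{NM_t},\qquad Y_r=\frac{M_r}{M_t}=w_r\sum_ih_r(X_r^i),\qquad\zeta=\inf\{r>t:Y_r>2\}.$$
Note that $w_{r+1}$ is $\mathcal F_r$-measurable, that $w_{r+1}\asymp w_r$, and that $h_r\asymp H$ for $r\le p$.

Let $\mathbb P^*$ be the law of the system with one marked particle $i$ in generation $p$, defined by the weight $w_ph_p(X_p^i)$. Mark the ancestors of this particle too, and let $\omega_t,\dots,\omega_p$ be the marked line. The factor $w_{r+1}/w_r$ cancels the normalization in the selection probability of each marked parent. Hence $\mathbb P^*$ has the following description, as in [1]:

- the line starts at $X_t^i$ with probability $w_th_t(X_t^i)$;
- it moves with the transitions $Q(x,dy)h_{r+1}(y)/h_r(x)$, which we continue up to time $n$;
- given $\omega$, the $N-1$ unmarked particles of each generation in $(t,p]$ are drawn as in Definition 1.1.

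Fix a small $\delta>0$. The constants implicit in $O(\delta)$ below do not depend on $\delta$.

*Step 1: reduction to the weight of the marked particle.* We show that
$$\mathbb E^*\Big[1_{\zeta<p}+1_{\zeta\ge p}\min\{1,w_ph_p(\omega_p)\}\Big]\le C\big(1-\mathbb EY_p^{1/2}\big)+\frac CN. \tag{7.2}$$
The convex function $\Theta(y)=e^{-y}+e^{-1}(y-2)$ satisfies $0\le\Theta(y)\le C(\sqrt y-1)^2$ for $y\ge0$. Hence $\mathbb E\Theta(Y_p)\le C(1-\mathbb EY_p^{1/2})$. It also satisfies $\Theta(y)\ge cy$ for $y\ge2$, so optional stopping gives
$$\mathbb E\Theta(Y_p)\ge c\,\mathbb E[Y_\zeta;\zeta<p]=c\,\mathbb P^*(\zeta<p).$$

Given $\mathcal F_{p-1}$, the variable $Y_p$ is a sum of $N$ independent copies of $y=w_ph_p(X_p^1)$. Let $D=N\,\mathbb E[y\min(1,y)\mid\mathcal F_{p-1}]$, so that $D\le Y_{p-1}$. We have $e^{-y}\ge1-y+e^{-1}y\min(1,y)$. On the event $\{\zeta\ge p\}$, where $Y_{p-1}\le2$, it follows that
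$$\mathbb E[e^{-Y_p}\mid\mathcal F_{p-1}]\ge\Big(1-\frac{Y_{p-1}-D/e}{N}\Big)^N\ge e^{-Y_{p-1}}+e^{-3}D-\frac CN .$$
Using Jensen's inequality off this event, we obtain $\mathbb E\Theta(Y_p)\ge e^{-3}\,\mathbb E[D;\zeta\ge p]-C/N$. Since
$$\mathbb E[D;\zeta\ge p]=\mathbb E^*[\min\{1,w_ph_p(\omega_p)\};\zeta\ge p],$$
this proves (7.2).

*Step 2: favorable marked lines.* We show that, with $\mathbb P^*$-probability at least $\sigma^{(q-1)\alpha-\tau(q)+O(\delta)}$,
$$h_p(\omega_p)\ge\sigma^{-\alpha+O(\delta)}\qquad\text{and}\qquad h_r(\omega_r)\ge\sigma^{-\kappa+O(\delta)}\quad(s\le r\le p). \tag{7.3}$$

For fixed noise, call a point $\nu$-typical if $|S_jg-j\nu(g)|\le\delta\ell$ for $g\in\{V,u\}$ and all $j\le\bar m$. Put $\varphi=qV-\tau(q)u$. By Corollary 4.3, on any standard leaf the $\mu$-typical points have $e^{S_{\bar m}V}$-mass at least $c$, and the $\mu_\varphi$-typical points have $e^{S_{\bar m}\varphi}$-mass at least $c$.

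Differentiating (1.1) gives $\mu_\varphi(V)=\alpha\mu_\varphi(u)$ and $\mu(V)=\kappa\mu(u)$. In particular $H=\sigma^{-\alpha+O(\delta)}$ at $\mu_\varphi$-typical points. Cut a standard leaf into arcs of length $\asymp\sigma$, and call an arc favorable if it contains such a point. By (6.1), an arc has $e^{S_{\bar m}\varphi}$-mass $\asymp\sigma^{1+\tau(q)}H^q$ and $e^{S_{n-p}V}$-mass $\asymp\sigma H$. The favorable arcs therefore have total $e^{S_{n-p}V}$-mass at least $\sigma^{(q-1)\alpha-\tau(q)+O(\delta)}$.

By Lemma 6.1(c), the measure $Q^{\bar m}(\omega_t,\cdot)/h_t(\omega_t)$ dominates a standard measure of mass $c$. Fix one of its leaves and the later noise, and cut the image of the leaf at time $p$ into standard leaves. Keep those whose preimage contains a $\mu$-typical point, and within each of them keep the favorable arcs. By bounded distortion, the paths so retained have the announced probability.

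Along such a path, the sum of $V$ over any subinterval of $[s,p)$ equals $\kappa$ times the sum of $u$, up to $O(\delta\ell)$. The same holds with $\alpha$ in place of $\kappa$, from time $p$ until the sum of $u$ reaches $\ell$. Since $\alpha\ge\kappa$, Lemma 6.1(a) gives (7.3).

*Step 3: the weights are not too small.* We show that, for every line $\omega$ satisfying (7.3),
$$\mathbb P^*\big(\zeta<p\ \text{ or }\ Nw_p\ge c\ \big|\ \omega\big)\ge\sigma^{O(\delta)}. \tag{7.4}$$

Let $B_r=\{Q^{p-r}1>\sigma^{-\kappa-\delta}\}$ for $s<r\le p$, and $B_r=\emptyset$ for $r\le s$. Define $\psi_p=1$ and $\psi_r=1_{B_r^c}\,Q\psi_{r+1}$. Since $\tau'(1)=\kappa$, Lemma 6.1 shows that for $q'>1$ close enough to $1$,
$$Q^{r-t}\big(1_{B_r}Q^{p-r}1\big)\le C\sigma^{(q'-1)(\kappa+\delta)-\tau(q')}H\le\sigma^cH .$$
Summing over $r$, we see that the truncation removes a negligible part of $Q^{p-t}1$. Thus $\psi_t\asymp H\asymp h_t$.

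Call a particle of generation $r\ge t$ *free* if its ancestors at the times $j\in(t,r]$, itself included, are unmarked and lie outside $B_j$. By the description of $\mathbb P^*$, the process
$$U_r=(1-1/N)^{-(r-t)}\,w_r\sum_{i\text{ free}}\psi_r(X_r^i)$$
is a martingale under $\mathbb P^*(\cdot\mid\omega)$, and $U_t\asymp1$. The prefactor is bounded, because $N\gg\bar m$.

Given the past, $U_{r+1}$ is a sum of $N-1$ independent nonnegative terms. We bound these terms on $\{\zeta>r\}$, where every particle satisfies $w_rh_r(X_r^i)\le2$.

- If $r<s$, a child $x'$ of $X_r^i$ has $\psi_{r+1}(x')\le CH(x')\le Ch_r(X_r^i)$. Each term is then at most $C$.
- If $r\ge s$, then (7.3) gives $w_r\le2/h_r(\omega_r)\le\sigma^{\kappa-O(\delta)}$, while $\psi_{r+1}\le\sigma^{-\kappa-\delta}$. Each term is then at most $\sigma^{-O(\delta)}$.

The conditional variance of $U_{r+1}$ is therefore at most $\sigma^{-O(\delta)}U_r$ on $\{\zeta>r\}$. Since $p-t=O(\ell)$, the stopped value $U_{p\wedge\zeta}$ has mean $\asymp1$ and second moment at most $\sigma^{-O(\delta)}$. By the Paley–Zygmund inequality, it exceeds a positive constant with probability at least $\sigma^{O(\delta)}$. On $\{\zeta\ge p\}$ we have $U_{p\wedge\zeta}=U_p\le CNw_p$, and (7.4) follows.

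*Conclusion.* Steps 2 and 3 bound the left side of (7.2) from below by
$$\sigma^{(q-1)\alpha-\tau(q)+(a-\alpha)+O(\delta)}=\sigma^{\beta+O(\delta)},$$
where we used (7.1). Since $\beta<a$, the term $C/N$ is negligible when $\delta$ is small. Taking $\delta$ small in terms of $\beta'-\beta$ and $a-\beta$ proves the proposition. $\square$

## References

[1] C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. Ser. B* **72** (2010) 269–342.

[2] L. Angeli, S. Grosskinsky and A. M. Johansen. Limit theorems for cloning algorithms. *Stochastic Process. Appl.* **138** (2021) 117–152.

[3] R. Bowen. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Lecture Notes in Math. **470**. Springer, Berlin, 1975.

[4] F. Cérou, P. Del Moral and A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* **47** (2011) 629–649.

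[5] F. Cérou, S. Martel and M. Rousset. Fluctuations of rare event simulation with Monte Carlo splitting in the small noise asymptotics. arXiv:2212.04750.

[6] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* **28** (2018) 1099–1135.

[7] F. Comets, T. Shiga and N. Yoshida. Directed polymers in a random environment: Path localization and strong disorder. *Bernoulli* **9** (2003) 705–723.

[8] P. Del Moral. *Feynman–Kac Formulae*. Springer, New York, 2004.

[9] P. Del Moral and J. Garnier. Genealogical particle analysis of rare events. *Ann. Appl. Probab.* **15** (2005) 2496–2534.

[10] S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* **43** (1984) 491–499.

[11] J. Finkel and P. A. O'Gorman. Bringing statistics to storylines: Rare event sampling for sudden, transient extreme events. *J. Adv. Model. Earth Syst.* **16** (2024).

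[12] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.

[13] R. Hardy and S. C. Harris. A spine approach to branching diffusions with applications to $L^p$-convergence of martingales. In *Séminaire de Probabilités XLII* 281–330. Springer, Berlin, 2009.

[14] F. Ledrappier and L.-S. Young. The metric entropy of diffeomorphisms. Part II. *Ann. of Math.* **122** (1985) 540–574.

[15] T. Nemoto, F. Bouchet, R. L. Jack and V. Lecomte. Population-dynamics method with a multicanonical feedback control. *Phys. Rev. E* **93** (2016) 062123.

[16] Y. Pesin and H. Weiss. The multifractal analysis of Gibbs measures: Motivation, mathematical foundation, and examples. *Chaos* **7** (1997) 89–106.

[17] F. Ragone, J. Wouters and F. Bouchet. Computation of extreme heat waves in climate models using a large deviation algorithm. *Proc. Natl. Acad. Sci. USA* **115** (2018) 24–29.

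[18] D. Ruelle. *Thermodynamic Formalism*. Addison-Wesley, Reading, MA, 1978.

[19] J. Tailleur and J. Kurchan. Probing rare physical trajectories with Lyapunov weighted dynamics. *Nature Physics* **3** (2007) 203–207.

[20] M. Viana. *Stochastic Dynamics of Deterministic Systems*. IMPA, Rio de Janeiro, 1997.

[21] Q. Wang, R. Hu and P. Blonigan. Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations. *J. Comput. Phys.* **267** (2014) 210–224.

[22] N. Whiteley, N. Kantas and A. Jasra. Linear variance bounds for particle approximations of time-homogeneous Feynman–Kac formulae. *Stochastic Process. Appl.* **122** (2012) 1840–1865.

[23] J. Wouters and F. Bouchet. Rare event computation in deterministic chaotic systems using genealogical particle analysis. *J. Phys. A* **49** (2016) 374002.
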